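# On Channels with Action-Dependent States and Common Reconstruction: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an action-dependent channel, the encoder first takes actions that generate a state sequence, and then transmits with knowledge of that sequence. Ahmadi and Simeone stated a single-letter formula for the rate-distortion-cost trade-off when the state is known non-causally and both terminals must agree on an estimate of it. A binary example shows that their statement is false in general. Two repairs are needed: the encoder's estimate must be allowed to depend on the message, and the maximization needs a "two-stage coding" condition. For finite alphabets, we give a short, self-contained proof of the repaired theorem, with the original cardinality bound. The converse is one entropy identity, and achievability is one race between exponential clocks. With the first repair alone, the original formula is shown to be exact if the actions may also depend on past states. The same authors' result on physically degraded broadcast channels with causal state information holds as stated, and a brief proof is included.

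## I. Introduction

Channels with action-dependent states were introduced in [1]. Reference [2] added the requirement that the decoder estimate the state under the common reconstruction (CR) constraint of [3]. Its main result, [2, Proposition 2], asserts that the capacity-distortion-cost function is the maximum of $I(U;Y)-I(U;S|A)$ under distortion and cost constraints.

This assertion cannot be proved as printed, since it fails for the channel of Sec. II-C. The achievability part of [2] refers to the scheme of [1], which recovers the message but need not recover the auxiliary codeword from which the state estimate is formed. Recovering that codeword requires $I(U;Y|A)\ge I(U;S|A)$. A condition of this type was found in [4], where the channel input is to be decoded, and in [5], where the state is known strictly causally. Reference [6] gives a capacity characterization for a more general model with CR and an additional private message. We know [6] only through its abstract, and claim no priority for the corrected formula.

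In this paper, we give a short proof of the corrected theorem. The proofs in [4] and [5] rely on typical sequences, binning and rate splitting, and the converse in [5] applies the Csiszár sum identity once for the rate and once for the extra condition. Here, a single telescoping identity gives both converse inequalities, and a single error bound splits into two terms that give the same two inequalities. No typicality, covering or packing lemma, binning or message splitting is used. The proof also covers equality in the extra condition, where there is no slack for a binning argument. The only outside facts needed are basic properties of entropy, Fano's inequality, the law of large numbers and Carathéodory's theorem.

Both tools are borrowed, and are proved below in the form needed. Telescoping was proposed for the Gel'fand–Pinsker converse by Kramer [7]. The race is the finite form of the Poisson functional representation [8] and the Poisson matching lemma of Li and Anantharam [9], who applied it to the Gel'fand–Pinsker channel without actions (see [10] for networks).

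We also show that the formula of [2] becomes exact when the actions may depend on past states, paralleling a result stated in [5] for strictly causal state information. Finally, for completeness, we prove the broadcast result of [2], obtained independently in [11]. That proof combines Shannon strategies [12] with the textbook argument for degraded channels [13], and no novelty is claimed for it.

## II. Transmission of Data and Action-Dependent State under Common Reconstruction

The model is given in Sec. II-A and the results in Sec. II-B. The example in Sec. II-C shows why both repairs are needed.

### A. System Model

All alphabets are finite, and logarithms are to base 2. The system consists of memoryless channels $p(s|a)$ and $p(y|x,s,a)$, a cost $\gamma(a,x)\ge0$ and a distortion $d(s,\hat s)\in[0,D_{\max}]$. The message $M$ is uniform on a set $\mathcal M$ of size $\lceil 2^{nR}\rceil$, where $R\ge0$.

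**Definition 1.** An $(n,R,D,\Gamma,\epsilon)$ code consists of encoders $A^n=g_1(M)$ and $X^n=g_2(M,S^n)$, decoders $h_1(Y^n)\in\mathcal M$ and $h_2(Y^n)\in\hat{\mathcal S}^n$, and an encoder-side estimate $\psi(M,S^n)\in\hat{\mathcal S}^n$, such that

$$\Pr[h_1(Y^n)\ne M]\le\epsilon,\qquad \Pr[h_2(Y^n)\ne\psi(M,S^n)]\le\epsilon,$$

$$\frac1n\sum_{i=1}^n \mathrm E[d(S_i,h_{2i}(Y^n))]\le D+\epsilon,\qquad \frac1n\sum_{i=1}^n \mathrm E[\gamma(A_i,X_i)]\le\Gamma+\epsilon .$$

A rate is achievable if such codes exist for every $\epsilon>0$ and all large $n$. The supremum of the achievable rates is $C(D,\Gamma)$. A code has *adaptive actions* if instead $A_i=g_{1i}(M,S^{i-1})$, with $S_i$ drawn from $p(s|A_i)$ given $(M,S^{i-1})$.

In [2], $\psi$ is written as a function of $S^n$ alone. Definition 1 lets it use everything the encoder knows.

### B. Capacity-Distortion-Cost Function

Consider joint pmfs

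$$p(a)\,p(s|a)\,p(u|s,a)\,p(x|u,s)\,p(y|x,s,a) \tag{1}$$

and functions $\phi:\mathcal U\to\hat{\mathcal S}$ such that

$$\mathrm E[d(S,\phi(U))]\le D,\qquad \mathrm E[\gamma(A,X)]\le\Gamma. \tag{2}$$

Write

$$F=I(U;Y)-I(U;S|A),\qquad \Delta=I(U;Y|A)-I(U;S|A).$$

The formula of [2] is $C_0(D,\Gamma)=\max F$, taken over (1) and (2).

**Proposition 2.** *For the codes of Definition 1 with non-adaptive actions,*

$$C(D,\Gamma)=\max\{F:\ (1),\ (2)\text{ and }\Delta\ge0\}. \tag{3}$$

*It suffices to take $|\mathcal U|\le|\mathcal A||\mathcal S||\mathcal X|+2$. If the constraints cannot be met, no rate is achievable.*

The proof is in Appendix A.

**Proposition 3.** *For the codes of Definition 1 with adaptive actions, the supremum of the achievable rates is $C_0(D,\Gamma)$, with the same cardinality bound. If (2) cannot be met with $F\ge0$, no rate is achievable.*

The proof is in Appendix B.

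**Remark 4.** The bound $C\le C_0$ of [2] always holds. It is tight exactly when some maximizer of $F$ has $\Delta\ge0$. If $|\mathcal A|=1$, then $\Delta=F$, and (3) is the formula of [3]. If $D\ge D_{\max}$, any choice with $\Delta<0$ is improved by taking $U=A$ with the same pmf of $(A,S,X)$, and (3) is the formula of [1].

### C. A Binary Example

Let $A$ be binary, $|\mathcal X|=1$, $\gamma=0$, and

$$Y=A,\qquad S=A\oplus B,\qquad B\sim\mathrm{Ber}(b),\quad 0<b<1/2,$$

with Hamming distortion. For any code with non-adaptive actions, $B^n$ is independent of $Y^n=A^n$. Therefore

$$\Pr[h_{2i}(Y^n)\ne S_i]=b+(1-2b)\Pr[h_{2i}(Y^n)\ne A_i]\ \ge\ b. \tag{4}$$

*The condition $\Delta\ge0$ is needed.* Take $A$ uniform, $U=(A,S)$ and $\phi(U)=S$. This gives zero distortion and $F=1-H(b)>0$. Thus [2, Proposition 2] promises a positive rate at $D=0$, whereas by (4) no code has distortion below $b$, whatever $\psi$ may depend on. Here $\Delta=-H(b)$.

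*The dependence of $\psi$ on $M$ is needed.* At $D=b$, the choice $U=\phi(U)=A$ with $A$ uniform gives $F=1$ and $\Delta=0$. Suppose that $\psi$ depends only on $S^n$. By (4) and the CR constraint,

$$\frac1n\sum_i\Pr[\psi_i(S^n)\ne A_i]\le\epsilon':=\epsilon+\frac{\epsilon}{1-2b}.$$

For small $\epsilon$, Fano's inequality gives $H(A^n|S^n)\le nH(\epsilon')$, and so

$$I(M;Y^n)\le I(A^n;S^n)+H(A^n|S^n)\le n\,[1-H(b)+H(\epsilon')].$$

No rate above $1-H(b)$ is then achievable, so even (3) would fail.

## III. Physically Degraded Broadcast Channels with Action-Dependent States

### A. System Model

The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. The encoder chooses $A^n=g_1(M_1,M_2)$ and, causally, $X_i=g_{2i}(M_1,M_2,S^i)$. The states and the cost constraint are as in Sec. II-A. The channel is memoryless with law $p(y_1|x,s,a)p(y_2|y_1)$, and decoder $j$ must recover $M_j$ from $Y_j^n$ with error probability at most $\epsilon$. The capacity region is the closure of the set of achievable rate pairs.

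### B. Capacity-Cost Region

**Proposition 5** ([2], [11]). *The capacity region is the union of the rate pairs satisfying*

$$R_1\le I(U_1;Y_1|U_2),\qquad R_2\le I(U_2;Y_2), \tag{5}$$

*over pmfs $p(u_1,u_2)$ on finite alphabets and functions $A=f_a(U_1,U_2)$ and $X=f_x(U_1,U_2,S)$ with $\mathrm E[\gamma(A,X)]\le\Gamma$. Here $S$ is drawn from $p(s|A)$ given $(U_1,U_2)$, and $(Y_1,Y_2)$ is the channel output.*

The proof is in Appendix C.

## Concluding Remarks

Under CR, the terminals must agree on something that is created after the actions are fixed. Non-adaptive actions cannot help to convey it, which is the meaning of $\Delta\ge0$. Adaptive actions can, and the condition then disappears. We have not determined the trade-off when $\psi$ is denied access to the message. For that model we prove only that (3) is an upper bound, and that it can be strict.

## Appendix A: Proof of Proposition 2

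### 1) Preliminaries

Call a tuple $(A,U,S,X,Y)$ *admissible* if:

- $A$ is a function of $U$;
- $S$ given $A$ has pmf $p(s|a)$;
- $Y$ given the other four variables has pmf $p(y|x,s,a)$.

Such a tuple factorizes as in (1). Conversely, replacing $U$ by $(U,A)$ in (1) gives an admissible tuple with the same $\Delta$, distortion and cost, and no smaller $F$. We may therefore consider only admissible tuples. For these,

$$F=H(Y)+J,\qquad \Delta=H(Y|A)+J,\qquad J:=H(S|U)-H(Y|U)-H(S|A), \tag{6}$$

so that $F=\Delta+I(A;Y)$.

*Mixing.* Choose one of several admissible tuples at random, and append the choice to $U$. The result is admissible. Its distortion, cost and $J$ are the averages of the original values, since $H(S|A)$ is linear in $p(a)$. The entropies $H(Y)$ and $H(Y|A)$ are concave, so they, and hence $F$ and $\Delta$, are at least their averages.

*Cardinality.* List $p(a,s,x)$ with one entry omitted, then $H(S|U)-H(Y|U)$, then $\mathrm E[d(S,\phi(U))]$. This vector in $\mathbb R^{|\mathcal A||\mathcal S||\mathcal X|+1}$ is an average over $p(u)$ of vectors determined by $p(a,s,x|u)$ and $\phi(u)$. By Carathéodory's theorem, it is unchanged by some reweighting of $p(u)$ onto at most $|\mathcal A||\mathcal S||\mathcal X|+2$ letters. This preserves admissibility, $F$, $\Delta$, distortion and cost. The maxima in Sec. II-B are thus over compact sets.

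### 2) Converse

Given a code, set

$$W=(M,\psi(M,S^n)),\qquad U_i=(W,S^{i-1},Y_{i+1}^n).$$

Each tuple $(A_i,U_i,S_i,X_i,Y_i)$ is admissible, because $A_i$ is a function of $(M,S^{i-1})$ and the channels are memoryless. Let $(A,U,S,X,Y)$ be the uniform mixture of these $n$ tuples. We have

$$H(S_i|U_i)-H(Y_i|U_i)=H(W,S^i,Y_{i+1}^n)-H(W,S^{i-1},Y_i^n),$$

and the sum over $i$ telescopes to $H(W,S^n)-H(W,Y^n)$. Moreover, $H(W,S^n)=H(M,S^n)=H(M)+\sum_iH(S_i|A_i)$. Hence

$$H(M)=H(W,Y^n)+nJ. \tag{7}$$

The decoder recovers $W$ with probability at least $1-2\epsilon$. By Fano's inequality, $H(W,Y^n)\le H(Y^n)+n\delta$, where $\delta\to0$ as $\epsilon\to0$ and $n\to\infty$. Substituting two bounds on $H(Y^n)$ into (7) and using (6) gives

$$H(Y^n)\le nH(Y)\quad\Longrightarrow\quad R\le F+\delta, \tag{8}$$

$$H(Y^n)\le H(M)+nH(Y|A)\quad\Longrightarrow\quad 0\le\Delta+\delta. \tag{9}$$

The premise of (9) holds because $A^n$ is a function of $M$, so that $H(Y^n|M)\le\sum_iH(Y_i|A_i)$.

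Define $\phi$ on $U_i$ as the $i$th letter of $\psi(M,S^n)$. The mixture then has distortion at most $D+\epsilon+\epsilon D_{\max}$ and cost at most $\Gamma+\epsilon$. Reduce $\mathcal U$ as above, and pass to a convergent subsequence as $\epsilon\to0$ and $n\to\infty$. The limit satisfies (1), (2), $\Delta\ge0$ and $F\ge R$.

### 3) Achievability

Let $T_k$ be independent unit-mean exponential variables, or *clocks*, indexed by a finite set. The *winner* $w(P)$ for nonnegative weights $P$ is the index minimizing $T_k/P(k)$, with $T_k/0=\infty$.

**Lemma 6** (cf. [9]). *Let $P$ be a pmf and $Q$ be nonnegative weights, with $P(j),Q(j)>0$. Then $\Pr[w(P)=j]=P(j)$, and*

$$\Pr[w(Q)\ne j\mid w(P)=j]\le\sigma:=\sum_k\Big(\frac{P(j)}{Q(j)}Q(k)-P(k)\Big)^+ .$$

*Proof.* Put $c_k=\max\{P(k)/P(j),\,Q(k)/Q(j)\}$, so that $c_j=1$. Up to ties of probability zero, $j$ wins both races exactly when $T_k>c_kT_j$ for all $k\ne j$. This has probability $\int_0^\infty e^{-t\sum_kc_k}\,dt=P(j)/(1+\sigma)$. Taking $Q=P$ gives the first claim. The conditional probability in the second is then $\sigma/(1+\sigma)$. ∎

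Fix an admissible tuple and a function $\phi$ satisfying (2), and let $R<F$ or $R=0$. Assume for now that

$$\Delta>0,\qquad\text{or}\qquad p(\cdot|s,a)=p(\cdot|y,a)\ \text{ on }\mathcal U\text{ whenever }p(a,s,y)>0. \tag{10}$$

Bold letters denote sequences of length $n$, and $p$ applied to them denotes product pmfs.

*Code.* Draw independently:

- an action word $\mathbf a(m)\sim p(\mathbf a)$ for each message $m$;
- a clock for each pair $(m,\mathbf u)\in\mathcal M\times\mathcal U^n$;
- an input word $\mathbf x(\mathbf u,\mathbf s)\sim p(\mathbf x|\mathbf u,\mathbf s)$ for each pair $(\mathbf u,\mathbf s)$.

The encoder takes the actions $\mathbf A=\mathbf a(M)$ and observes $\mathbf S$. The encoder and the decoder use, respectively, the weights

$$P(m,\mathbf u)=\mathbf 1\{m=M\}\,p(\mathbf u|\mathbf S,\mathbf A),\qquad Q(m,\mathbf u)=p(\mathbf u,\mathbf Y|\mathbf a(m)).$$

The encoder finds $(M,\mathbf U)=w(P)$, sends $\mathbf X=\mathbf x(\mathbf U,\mathbf S)$, and sets $\psi=\phi(\mathbf U)$, letter by letter. The decoder finds $(\hat M,\hat{\mathbf U})=w(Q)$ and outputs $\hat M$ and $\phi(\hat{\mathbf U})$.

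*Analysis.* By the first claim of Lemma 6, for each message, $(\mathbf A,\mathbf U,\mathbf S,\mathbf X,\mathbf Y)$ consists of $n$ independent copies of the tuple and is independent of the other action words.

Condition on $M$, all action words, and $(\mathbf S,\mathbf U,\mathbf X,\mathbf Y)$. This fixes $P$ and $Q$. It affects the clocks only through the event $w(P)=(M,\mathbf U)$, since $(\mathbf X,\mathbf Y)$ is generated from $(\mathbf A,\mathbf U,\mathbf S)$ with independent randomness. Lemma 6 therefore bounds the conditional probability of $w(Q)\ne w(P)$ by

$$\sigma=\underbrace{\sum_{\mathbf u}\big(\rho\,p(\mathbf u|\mathbf Y,\mathbf A)-p(\mathbf u|\mathbf S,\mathbf A)\big)^+}_{\sigma_1}+\underbrace{\rho\sum_{m\ne M}\frac{p(\mathbf Y|\mathbf a(m))}{p(\mathbf Y|\mathbf A)}}_{\sigma_2},\qquad \rho:=\frac{p(\mathbf U|\mathbf S,\mathbf A)}{p(\mathbf U|\mathbf Y,\mathbf A)}.$$

Both terms tend to zero in probability:

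- By the law of large numbers, $\frac1n\log\rho\to-\Delta$. If $\Delta>0$, then $\sigma_1\le\rho\to0$. In the other case of (10), $\rho=1$ and $\sigma_1=0$.
- If $R=0$, then $\sigma_2=0$. Otherwise, the mean of $\sigma_2$ over the other action words is at most $2^{nR}\rho\,p(\mathbf Y)/p(\mathbf Y|\mathbf A)$. The normalized logarithm of this bound tends to $R-\Delta-I(A;Y)=R-F<0$, and Markov's inequality applies.

Hence $\Pr[w(Q)\ne w(P)]\le\mathrm E\min\{1,\sigma\}\to0$.

Declare a *failure* if $w(Q)\ne w(P)$, or if the empirical distortion of $\phi(\mathbf U)$ or the empirical cost exceeds its mean by more than $\epsilon/4$. The failure probability is the same for every message, and it vanishes by the above and the law of large numbers. Fix a realization of the code whose failure probability, averaged over messages, is at most this value. As $d$ and $\gamma$ are bounded, this deterministic code satisfies Definition 1 for large $n$, with $\epsilon/2$ to spare in distortion and cost.

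*The case $\Delta=0$.* Suppose first that $p(y|x,s,a)$ does not depend on $x$ whenever $p(s|a)>0$. Then $I(U;Y|S,A)=0$, and the chain rule gives $I(U;S|Y,A)=I(U;Y|S,A)-\Delta=0$. Thus $p(u|s,a)=p(u|s,y,a)=p(u|y,a)$, and (10) holds.

Otherwise, $p(\cdot|x_0,s_0,a_0)\ne p(\cdot|x_1,s_0,a_0)$ for some letters with $p(s_0|a_0)>0$. Let $A=a_0$, let $U$ be a fair bit independent of $S$, and let $X=x_1$ if $(U,S)=(1,s_0)$ and $X=x_0$ otherwise. This tuple has $\Delta=I(U;Y)>0$. Mixing it in with a small weight makes $\Delta$ positive, preserves $R<F$ when $R>0$, and raises distortion and cost by at most $\epsilon/2$. The code above then applies. ∎

## Appendix B: Proof of Proposition 3

The derivation of (7) and (8) used only that $A_i$ is a function of $(M,S^{i-1})$. It therefore proves the converse for adaptive actions as well.

For achievability, take an admissible tuple with (2) and $F\ge0$, and let $R<F$ or $R=0$. By Proposition 2, we may assume $\Delta<0$, so that $I(A;Y)>0$. Replacing $U$ by $A$ gives a tuple that satisfies (10) and has $F=I(A;Y)$. Hence the random code of Appendix A conveys messages reliably at some rate $R_0>0$. If $R=F=0$, mix in this tuple with a small weight, at an arbitrarily small price in distortion and cost. We may thus fix $R'$ with $R<R'<F$.

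Imagine that the channel is augmented by a noiseless link with an alphabet $\mathcal K$ of size $|\mathcal S|+1$, and put $\kappa=\log|\mathcal K|$. Append an independent uniform $K\in\mathcal K$ to each of $U$, $X$ and $Y$. Both $F$ and $\Delta$ increase by $\kappa$, and $\Delta+\kappa>0$. On the augmented channel, the random code of Appendix A therefore carries a message of rate $R'$ together with an element of $\mathcal K^n$.

Use independent copies of this code in $L$ blocks of the actual channel. Let $\mathbf K_\ell$ be the word that the encoder would place on the link in block $\ell$, and let $\mathbf K_0$ be fixed. The message of block $\ell$ is a fresh message $M_\ell$ together with $\mathbf K_{\ell-1}$. This is allowed, because $\mathbf K_{\ell-1}$ depends only on the messages and on earlier states. After block $L$, send $\mathbf K_L$ in $\lceil n\kappa/R_0\rceil$ further channel uses, during which both terminals use a fixed letter as the state estimate.

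The decoder works backwards. Knowing $\mathbf K_\ell$, it has the whole output of the augmented channel in block $\ell$, and recovers $M_\ell$, $\mathbf K_{\ell-1}$ and the state estimate for that block. Each random code is independent of the message it carries, and its failure probability vanishes uniformly over messages. A union bound over the $L+1$ blocks thus gives vanishing failure probability as $n\to\infty$, and the codes can be fixed as before. The final block, with any padding needed to reach a given total length, changes rate, distortion and cost by $O(1/L)$. Taking $L$ large proves that $R$ is achievable. ∎

## Appendix C: Proof of Proposition 5

*Achievability.* It suffices to treat pairs in which each $R_j$ is zero or strictly below its bound in (5). Draw $\mathbf u_2(m_2)\sim p(\mathbf u_2)$ and $\mathbf u_1(m_1,m_2)\sim p(\mathbf u_1|\mathbf u_2(m_2))$, and apply $f_a$ and $f_x$ letter by letter. Decoder 2 maximizes $p(\mathbf Y_2|\mathbf u_2(m_2))$, and decoder 1 maximizes $p(\mathbf Y_1|\mathbf u_1(m_1,m_2),\mathbf u_2(m_2))$.

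Given the transmitted words and the outputs, the union bound and Markov's inequality bound the probability of an error at either decoder by

$$(|\mathcal M_2|-1)\frac{p(\mathbf Y_2)}{p(\mathbf Y_2|\mathbf U_2)}+(|\mathcal M_1|-1)\frac{p(\mathbf Y_1|\mathbf U_2)}{p(\mathbf Y_1|\mathbf U_1,\mathbf U_2)}+|\mathcal M_1|(|\mathcal M_2|-1)\frac{p(\mathbf Y_1)}{p(\mathbf Y_1|\mathbf U_1,\mathbf U_2)}.$$

Each term is zero or tends to zero in probability, by the law of large numbers. For the last term we use degradedness, which gives $I(U_1;Y_1|U_2)+I(U_2;Y_2)\le I(U_1,U_2;Y_1)$. A deterministic code meeting the cost constraint is then fixed as in Appendix A.

*Converse.* Let $V_i=(M_2,Y_1^{i-1},Y_2^{i-1})$, and define the strategy

$$G_i=\big(A_i,\ g_{2i}(M_1,M_2,S^{i-1},\cdot)\big)\in\mathcal G:=\mathcal A\times\mathcal X^{\mathcal S}.$$

Given $(M_1,V_i,G_i)$, the state $S_i$ has pmf $p(s|A_i)$, and $(A_i,X_i)$ is a fixed function of $(G_i,S_i)$. In particular, $(M_1,V_i)-G_i-Y_{1i}-Y_{2i}$ is a Markov chain. By Fano's inequality,

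$$n(R_2-\delta)\le I(M_2;Y_2^n)\le\sum_iI(V_i;Y_{2i}),$$

$$n(R_1-\delta)\le I(M_1;Y_1^n,Y_2^n|M_2)=\sum_iI(M_1;Y_{1i}|V_i)\le\sum_iI(G_i;Y_{1i}|V_i).$$

With $N$ an independent uniform time index, $U_1=G_N$ and $U_2=(V_N,N)$ satisfy (5) up to $\delta$, at cost at most $\Gamma+\epsilon$. By Carathéodory's theorem, $|\mathcal G|+2$ values of $U_2$ suffice to preserve $p(u_1)$, $H(Y_2|U_2)$ and $I(U_1;Y_1|U_2)$. Compactness then removes $\delta$ and $\epsilon$, and shows that the region is closed. ∎
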